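\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathsf{E}}

\title{The best constant in the remainder estimate for the probability density of a strictly stable law at large $x$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the remainder of the expansion of a strictly stable density $g(x,\alpha,\theta)$ in powers of $x^{-\alpha}$. For every non-degenerate strictly stable law we find the smallest constant $K$ such that, for all $x>0$ and all $N\ge1$, the remainder is at most $K$ times the first omitted term without its sine factor. Let $\omega=\frac{\pi}{2}\alpha(1+\theta)$. If $\omega\le\pi/2$, then $K=\sup_n|\sin n\omega|$. If $\pi/2<\omega<\pi$ and $\alpha\ge1$, then $K=1/\sin\omega$. If $\omega>\pi/2$ and $\alpha<1$, the worst case is $N=1$, so that $K=\pi\max_{x>0}x^{1+\alpha}g(x,\alpha,\theta)/\Gamma(1+\alpha)$; this number lies between $0.83L$ and $L$ for an elementary $L$. If $\omega=\pi$, no finite constant exists, and the best constant for given $N$ is asymptotic to $\sqrt{\pi N/(2(\alpha-1))}$. These results extend and correct earlier estimates and give an explicit threshold coordinate for calculating the density.
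\end{abstract}

\section{Introduction}

Most stable densities have no elementary expression. They are usually computed from integral representations \cite{Zolotarev,Nolan}, but quadrature becomes unreliable far in the tails, where the integrand either oscillates rapidly or concentrates in a narrow peak. There one uses the series of Pollard \cite{Pollard} and Bergstr\"om \cite{Bergstrom}. To know where this change of method is safe, one needs a remainder estimate that holds at finite $x$.

We consider the standard strictly stable law with characteristic function
\[
\hat g(t,\alpha,\theta)=\exp\{-|t|^\alpha\exp\{-i\tfrac{\pi}{2}\alpha\theta\sign t\}\},\qquad 0<\alpha\le2,\quad|\theta|\le\min(1,2/\alpha-1).
\]
We call these parameters \emph{admissible}, except for the pairs $(1,\pm1)$, which give point masses. Put
\[
\omega=\tfrac{\pi}{2}\alpha(1+\theta)\in[0,\pi],\qquad a_s=\frac{\Gamma(\alpha s+1)}{\Gamma(s+1)},\qquad T_n(x)=\frac{a_n}{\pi}\,x^{-\alpha n-1}.
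\]
For $x>0$ and $N\ge1$ the remainder $R_N$ of the series for the density $g$ is defined by
\begin{equation}\label{eq:series}
g(x,\alpha,\theta)=\sum_{n=1}^{N-1}(-1)^{n+1}\sin(n\omega)\,T_n(x)+R_N(x,\alpha,\theta).
\end{equation}
The series converges for $\alpha<1$ and is asymptotic as $x\to\infty$ for $\alpha>1$.

Two explicit estimates of $R_N$ are closest to our subject. Saenko \cite{Saenko2023} states, for $\theta\ne\pm1$ and $x\to\infty$, the inequality
\begin{equation}\label{eq:saenko}
|R_N|\le T_N+(N+1)T_{N+1},
\end{equation}
and applies it at finite $x$ to define a threshold coordinate. The distribution function is treated in \cite{SaenkoDF}, and extreme values of $\theta$ in \cite{Saenko2025}. Earlier, Ament and O'Neil \cite[Lemma 2]{Ament} stated for all $\alpha\ne1$ an estimate which, after a shift and a change of scale, reads
\begin{equation}\label{eq:AO}
|R_N|\le T_N.
\end{equation}
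Neither inequality holds for all parameters and all $x$ (see Remark~\ref{rem:false}). Both derivations estimate a Taylor remainder of an exponential function, and the usual bound for that remainder is available only when $\omega\le\pi/2$. This condition excludes, for example, all symmetric laws with $\alpha>1$ and all positive laws with $\alpha>1/2$. Refined asymptotics of the related Wright function are given in \cite{ParisVinogradov}.

In this article we determine, for all admissible parameters, the best possible constant
\begin{equation}\label{eq:K}
K=\sup_{N\ge1}K_N,\qquad K_N=\sup_{x>0}\frac{|R_N(x,\alpha,\theta)|}{T_N(x)}.
\end{equation}
The answer is Theorem~\ref{th:main}. It shows that \eqref{eq:AO} holds for all $N$ and $x$ exactly when $\alpha(1+\theta)\le1$, and it gives the sharp replacement otherwise. It also replaces the factor $N+1$ in \eqref{eq:saenko} by one that does not depend on $N$ if $\omega<\pi$, and is of order $\sqrt N$ if $\omega=\pi$. We have not found these constants in the literature.

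Several of our tools are known. For $\alpha\ge1$ we use a form of Zolotarev's multiplicative representation of stable laws \cite[Chapter 3]{Zolotarev}; the upper bound $1/\sin\omega$ then follows by the classical argument for Stieltjes series (see \cite{Olver}). Factorizations into beta and gamma variables are standard for stable laws (see, for example, \cite{Simon}). The hardest case is $\alpha<1$, $\omega>\pi/2$. There we also use Zolotarev's duality and Kwa\'snicki's theorem on bell-shaped densities \cite{Kwasnicki}. The cited results that enter the proofs are stated in Appendix~\ref{app:known}.

\section{The remainder of the power series for the probability density}

Since $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$, it is enough to consider $x>0$. We write
\[
r=x^{-\alpha},\qquad\delta=\pi-\omega,\qquad F_N(r)=R_N(x,\alpha,\theta)/T_N(x).
\]
Then $(-1)^{n+1}\sin n\omega=\sin n\delta$ and $K_N=\sup_{r>0}|F_N(r)|$. Fourier inversion gives
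\begin{equation}\label{eq:inv}
g(x,\alpha,\theta)=\frac1\pi\Re\int_0^\infty\exp\{itx-t^\alpha e^{i\pi\alpha\theta/2}\}\,dt.
\end{equation}
The right side is defined and continuous in $\theta$ whenever $|\alpha\theta|<1$, and we use it as the definition of $g$ for such $\theta$. Random variables that appear together are independent unless stated otherwise. Gamma variables have unit scale.

\begin{lemma}\label{lem:rep}
Let the parameters be admissible and $\omega<\pi$. Then
\begin{equation}\label{eq:FN}
F_N(r)=\Im\big[e^{iN\delta}\Psi_N(re^{i\delta})\big],
\end{equation}
where $\Psi_N$ is as follows.
\begin{enumerate}
\item If $\alpha<1$, then
\[
\Psi_N(z)=\sum_{k\ge0}\frac{a_{N+k}}{a_N}z^k=\E\exp\{z(GB_1\cdots B_{N-1})^\alpha\},
\]
where $G$ is a gamma variable of shape $\alpha$ and $B_j\sim\mathrm{Beta}(\alpha j+\alpha,1-\alpha)$.
\item If $\alpha\ge1$, then $\Psi_N(z)=\E(1-zW_N)^{-1}$, where $W_N>0$ and $\E W_N^s=a_{N+s}/a_N$ for $\Re s\ge0$. In this case \eqref{eq:FN} holds for every $\theta$ with $|\alpha\theta|<1$ and $0<\omega<\pi$.
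\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha<1$, formula \eqref{eq:FN} with the power series for $\Psi_N$ restates (A1) of Appendix~\ref{app:known}. Since $a_{n+1}/a_n=\alpha\Gamma(\alpha n+\alpha)/\Gamma(\alpha n+1)$, we have
\[
\frac{\E G^{\alpha k}}{k!}=\frac{a_{k+1}}{a_1},\qquad \E B_j^{\alpha k}=\frac{a_{j+k+1}/a_{j+k}}{a_{j+1}/a_j}.
\]
The product of the first expression and of the second over $j=1,\dots,N-1$ is $a_{N+k}/a_N$. The series converges absolutely for all $z$, which proves item 1.

For $\alpha>1$ let $S$ be the positive stable variable of index $1/\alpha$ from (A2), and put $W=1/S$. For $\alpha=1$ put $W=S=1$. In both cases $\E W^s=a_s$. The function $\Phi(z)=\E(1+zW)^{-1}$ is analytic for $|\arg z|<\pi$, and for $z>0$
\[
\Phi(z)=\int_0^\infty\E[Se^{-yS}]\,e^{-yz}dy=\int_0^\infty e^{-u-zu^\alpha}du.
\]
Hence $\int_0^\infty e^{-\zeta t-ct^\alpha}dt=\zeta^{-1}\Phi(c\zeta^{-\alpha})$ for $c,\zeta>0$. If $\alpha>1$, both sides are analytic in the connected domain $|\arg c|<\pi/2$, $|\arg\zeta|<\pi$, $|\arg c-\alpha\arg\zeta|<\pi$. We may therefore take $c=e^{i\pi\alpha\theta/2}$ and $\zeta=-ix$. For $\alpha=1$ the identity at this point is elementary. Now \eqref{eq:inv} gives
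\[
g(x,\alpha,\theta)=-\frac1{\pi x}\Im\Phi(re^{i\omega})=\frac1{\pi x}\Im\E\frac1{1-re^{i\delta}W}.
\]
Insert $(1-w)^{-1}=\sum_{n<N}w^n+w^N(1-w)^{-1}$, and let $W_N$ have the law $a_N^{-1}y^N\mathsf P\{W\in dy\}$. This gives item 2.
\end{proof}

For $\alpha>1$ we also need an estimate that remains useful as $\omega\to\pi$.

\begin{lemma}\label{lem:fourier}
Let $1<\alpha\le2$, let $\theta$ be admissible and $\omega\ge\pi/2$. Then for $r>0$ and $s\ge0$
\begin{gather}
\Big|\frac{a_{N+is}}{a_N}\Big|\le\exp\Big\{-(\alpha-1)\Big(\sqrt{(N+1)^2+s^2}-N-1\Big)\Big\},\label{eq:decay}\\
\Big|F_N(r)-\Re\Big[e^{iN\delta}\int_0^\infty e^{-\delta s}r^{is}\frac{a_{N+is}}{a_N}\,ds\Big]\Big|\le1.\label{eq:fourier}
\end{gather}
\end{lemma}

\begin{proof}
Put
\[
k(y)=\frac1{e^{y/\alpha}-1}-\frac1{e^y-1}=\frac1y\int_1^\alpha\Big(\frac{y/(2v)}{\sinh(y/(2v))}\Big)^2dv.
\]
From $1\le u^{-1}\sinh u\le e^u$ we get $(\alpha-1)e^{-y}\le yk(y)\le\alpha-1$. The formula $(\log\Gamma)''(1+s)=\int_0^\infty ye^{-sy}(e^y-1)^{-1}dy$ gives $(\log a_s)''=\int_0^\infty ye^{-sy}k(y)\,dy$. Thus, with a real number $\mu_N$,
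\begin{equation}\label{eq:LK}
\log\frac{a_{N+is}}{a_N}=is\mu_N+\int_0^\infty(e^{-isy}-1+isy)\,e^{-Ny}\,\frac{k(y)}y\,dy.
\end{equation}
Take real parts and use, with $n=N+1$,
\[
\int_0^\infty\frac{1-\cos sy}{y^2}e^{-ny}dy=\int_0^s\arctan\frac vn\,dv\ge\int_0^s\frac{v\,dv}{\sqrt{n^2+v^2}}=\sqrt{n^2+s^2}-n.
\]
This proves \eqref{eq:decay}.

Let $0<\delta\le\pi/2$ and $w=\log(rW_N)+i\delta$. We have
\[
\frac1{1-e^w}=-\frac1w+\frac{I_1}{I_1+I_2},\qquad I_1=\int_0^1(1-v)e^{vw}dv,\quad I_2=\int_0^1ve^{vw}dv.
\]
Both $I_1$ and $I_2$ lie in the first quadrant, so $|I_1|\le|I_1+I_2|$. Also $-1/w=i\int_0^\infty e^{-\delta s}(rW_N)^{is}ds$. Taking expectations and using Lemma~\ref{lem:rep}, we obtain \eqref{eq:fourier}. The case $\delta=0$ follows by letting $\delta\downarrow0$ with $\alpha$ fixed, since \eqref{eq:decay} provides an integrable majorant.
\end{proof}

The next four lemmas concern the region
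\begin{equation}\label{eq:region}
\tfrac12<\alpha<1,\qquad\tfrac\pi2<\omega\le\pi\alpha.
\end{equation}
It consists of all admissible parameters with $\alpha<1$ and $\omega>\pi/2$. In this region we put
\begin{equation}\label{eq:notation}
\begin{gathered}
\gamma=1-\alpha,\qquad d=\delta/\pi,\qquad\eta=\omega-\tfrac\pi2,\qquad\varphi=\eta/\alpha,\qquad\sigma=\tan\varphi,\\
L=(\cos\varphi)^{-\alpha},\qquad\ell=\frac{\alpha(1+\alpha)}{1+4\alpha}\,\gamma^2\sigma^2.
\end{gathered}
\end{equation}
Then $\gamma\le d<1/2$ and $0<\varphi\le\pi-\pi/(2\alpha)<\pi/2$. We shall use the inequalities
\begin{equation}\label{eq:elem}
d(1+\sec\varphi)\le1,\qquad d\sigma\le\eta,\qquad d^2\sigma^2\le\frac4{\pi^2}(1-2d).
\end{equation}
To check them, put $\chi=\pi d/(2(1-d))$. Then $\varphi\le\eta/(1-d)=\pi/2-\chi$ and $d=(1-d)2\chi/\pi\le(1-d)\sin\chi$. Hence $d\sec\varphi\le1-d$ and $d\sigma\le(1-d)\cos\chi\le\eta$. The third inequality follows from $d\sigma\le\frac2\pi(1-d)\chi\cot\chi$ and $(\chi\cot\chi)^2\le\cos\chi\le1-4\chi^2/\pi^2$.

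Since $\alpha(1+\alpha)/(1+4\alpha)\le2/5$, it follows that
\begin{equation}\label{eq:ell}
\ell\le\frac8{5\pi^2}<0.1622,\qquad\ell\le\frac25\eta^2\le1-\cos\eta=1-\sin\delta.
\end{equation}

Define, for real $y$,
\begin{equation}\label{eq:h}
h(y)=\E\exp\{iyG^\alpha-i\sigma G\}=p_0\int_0^\infty\exp\{iyv-(1+i\sigma)v^{1/\alpha}\}\,dv,\qquad p_0=\frac1{\Gamma(1+\alpha)},
\end{equation}
and let $\kappa=\sup_{y\ge0}\Re h(y)$. Up to a constant factor, $\Re h$ is a stable density of index $1/\alpha$. The case $N=1$ of \eqref{eq:Fh} below is Zolotarev's duality.

\begin{lemma}\label{lem:kappa}
In the region \eqref{eq:region},
\begin{equation}\label{eq:Fh}
F_N(r)=L\,\Re\Big[e^{i(N-1)\delta}\,\E h\big(Lr(B_1\cdots B_{N-1})^\alpha\big)\Big].
\end{equation}
Moreover $\Re h\ge0$ on $[0,\infty)$, $K_1=L\kappa$, $1-\ell\le\kappa\le1$, and $K_1\ge1/\sin\omega$.
\end{lemma}

\begin{proof}
In the integral $\Psi_1(re^{i\delta})=\Gamma(\alpha)^{-1}\int_0^\infty u^{\alpha-1}\exp\{-u+re^{i\delta}u^\alpha\}du$, turn the contour to the ray $u=(1+i\sigma)v$, $v>0$. This is allowed because $\varphi<\pi/2$ and $\alpha<1$. Since $(1+i\sigma)^\alpha=Le^{i\eta}$ and $\delta+\eta=\pi/2$, we get $e^{i\delta}\Psi_1(re^{i\delta})=iLh(Lr)$. Lemma~\ref{lem:rep} now gives \eqref{eq:Fh}. As $F_1=g/T_1\ge0$, we have $\Re h\ge0$ on $[0,\infty)$ and $K_1=L\kappa$. Clearly $\kappa\le1$.

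Next, $\Re h(y)\ge1-\frac12\E(yG^\alpha-\sigma G)^2$. The minimum of this expectation is attained at a positive $y$ and equals
\[
\sigma^2\Big(\E G^2-\frac{(\E G^{1+\alpha})^2}{\E G^{2\alpha}}\Big)=\sigma^2\alpha(1+\alpha)\Big(1-\frac{\Gamma(s)^2}{\Gamma(s-\gamma)\Gamma(s+\gamma)}\Big),\qquad s=1+2\alpha.
\]
The last ratio is
\[
\prod_{k\ge0}\Big(1-\frac{\gamma^2}{(s+k)^2}\Big)\ge1-\sum_{k\ge0}\frac{\gamma^2}{(s+k)^2}\ge1-\frac{\gamma^2}{s-1/2}.
\]
Therefore $\kappa\ge1-\ell$.

Finally, let $S$ be positive stable of index $\alpha$. By (A2), $S^{-\alpha}$ has moments $1/a_k$, so its size-biased version $M$ has moments $a_1/a_{k+1}$. Thus $\E\Psi_1(zM)=(1-z)^{-1}$ for $|z|<1$. Take $z=e^{i\delta}\cos\delta$, for which $1-z=-ie^{i\delta}\sin\delta$. We get $\E F_1(M\cos\delta)=1/\sin\delta$, and so $K_1\ge1/\sin\omega$.
\end{proof}

We want to show that $K_N\le K_1$. By \eqref{eq:Fh}, the passage from $1$ to $N$ rotates $h$ and then averages it. The next lemma shows that a rotation through a small positive angle does not increase the maximum of the real part.

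\begin{lemma}\label{lem:rot}
In the region \eqref{eq:region}, $\Re[e^{i\tau}h(y)]\le\kappa$ for all $y\ge0$ and $0<\tau\le\pi/2$.
\end{lemma}

\begin{proof}
Put $f(y)=\Re[e^{i\tau}h(y)]$ and $\beta=1/\alpha\in(1,2)$.

\emph{Step 1: $f'$ changes sign at most twice.} Since $\varphi\le\pi-\pi\beta/2$, there is a stable variable $Z$ of index $\beta$ with $\E e^{-ivZ}=\exp\{-(1+i\sigma)v^\beta\}$ for $v>0$. Let $G_1,G_2$ be gamma variables of shapes $1-\tau/\pi$ and $\tau/\pi$. For $\lambda>0$ let $f_\lambda$ be the density of $Z+(G_1-G_2)/\lambda$. It is smooth and infinitely divisible, and its L\'evy density $\nu$ satisfies
\[
y\nu(\pm y)=c_\pm y^{-\beta}+c'_\pm e^{-\lambda y},\qquad y>0,
\]
with non-negative coefficients. By (A4), $f_\lambda''$ changes sign exactly twice. By Fourier inversion,
\[
\frac{f_\lambda''(y)}\lambda=-\frac1\pi\Re\int_0^\infty\frac{v^2\exp\{iyv-(1+i\sigma)v^\beta\}}{(\lambda+iv)^{1-\tau/\pi}(\lambda-iv)^{\tau/\pi}}\,dv.
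\]
As $\lambda\downarrow0$, the denominator tends to $ie^{-i\tau}v$, and its modulus is at least $v$. So the right side tends to $f'(y)/(\pi p_0)$. A pointwise limit cannot have more sign changes than the functions that converge to it.

\emph{Step 2: monotonicity after the maximum.} Suppose that the lemma is false. As $h(y)\to0$ at infinity, $f$ attains its maximum over $[0,\infty)$ at some point $y_1$, and $f(y_1)>\kappa$. By Lemma~\ref{lem:kappa}, $f(0)\le|h(0)|=1/L<\kappa$. Hence $y_1>0$, and $f'$ is positive somewhere in $(0,y_1)$. We claim that
\begin{equation}\label{eq:mono}
f'\le0\quad\text{on }[y_1,2^\gamma y_1].
\end{equation}

Integration by parts in \eqref{eq:h}, together with \eqref{eq:elem}, gives $y|h(y)|\le p_0(1+\sec\varphi)\le p_0/\gamma$. Thus $y_1\le p_0/(\gamma\kappa)$. Also $|f'|\le\E G^\alpha$. The quantity
\[
p_0\E G^\alpha=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)\Gamma(1+\alpha)}=\frac{4^\alpha}{2\pi}\int_0^1v^{\alpha-1/2}(1-v)^{-1/2}dv
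\]
is log-convex in $\alpha$. It equals $2/\pi$ at $\alpha=1/2$ and $1$ at $\alpha=1$, so it is at most $(2/\pi)^{2\gamma}\le2^{-\gamma}$. Consequently, on $[y_1,2^\gamma y_1]$,
\[
f>\kappa-\frac{1-2^{-\gamma}}{\gamma\kappa}\ge\kappa-\frac{\log2}\kappa>0,
\]
because $\kappa^2>0.8378^2>0.7>\log2$.

Suppose that $f'(y_2)>0$ for some $y_2\in(y_1,2^\gamma y_1]$. Then $f'$ is negative somewhere in $(y_1,y_2)$, since $y_1$ is a maximum point. It is also negative somewhere beyond $y_2$, since $f(y_2)>0$ and $f\to0$. This gives three sign changes, contrary to Step 1. So \eqref{eq:mono} holds.

\emph{Step 3: a quadratic identity.} Write $h(y)^2$ as a double integral using \eqref{eq:h}. Substitute $v_1=\lambda_s sv$ and $v_2=\lambda_s(1-s)v$, where $0<s<1$ and
\[
\lambda_s=(s^\beta+(1-s)^\beta)^{-\alpha}\in[1,2^\gamma].
\]
Then $v_1+v_2=\lambda_sv$, $v_1^\beta+v_2^\beta=v^\beta$, and the Jacobian is $\lambda_s^2v$. Therefore
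\[
ih(y)^2=p_0\int_0^1\lambda_s^2\,h'(\lambda_sy)\,ds.
\]
Multiply by $e^{i\tau}$, take real parts at $y=y_1$, and use \eqref{eq:mono}. This gives $\Im[e^{i\tau}h(y_1)^2]\ge0$. Write $h(y_1)=\varrho e^{i\vartheta}$ with $\varrho>0$ and $|\vartheta|\le\pi/2$, which is possible by Lemma~\ref{lem:kappa}. Then $\sin(2\vartheta+\tau)\ge0$. On the other hand,
\[
0<f(y_1)-\Re h(y_1)=-2\varrho\sin(\tau/2)\sin(\vartheta+\tau/2).
\]
Hence $-\pi/2<\vartheta+\tau/2<0$, and so $\sin(2\vartheta+\tau)<0$. This contradiction proves the lemma.
\end{proof}

For larger angles we use the loss of modulus caused by the averaging.

\begin{lemma}\label{lem:avg}
In the region \eqref{eq:region}, let $m\ge1$ be an integer, $b=m\gamma$, $X\sim\mathrm{Beta}(\alpha,(m+1)/2)$, and
\[
\Delta_m=1-\E(1+\sigma^2X^2)^{-b/2}.
\]
Then $|\E h(y(B_1\cdots B_n)^\alpha)|\le1-\Delta_m$ for all $n\ge m$ and $y\ge0$.
\end{lemma}

\begin{proof}
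Let $p=(m+1)/2-b$, which is positive, and let $B\sim\mathrm{Beta}(\alpha+p,b)$. We first show that $B$ is an independent factor of $B_1\cdots B_n$. Put $\mu=\alpha+p+b/2$. The intervals $(\alpha j+\alpha,\alpha j+1)$, $1\le j\le m$, have length $\gamma$ and are placed symmetrically about $\mu$. So for $v>0$
\[
\sum_{j=1}^m\int_{\alpha j+\alpha}^{\alpha j+1}e^{-sv}ds=\frac{2e^{-\mu v}}v\sinh\frac{\gamma v}2\cdot\frac{\sinh(m\alpha v/2)}{\sinh(\alpha v/2)}\ge\frac{2e^{-\mu v}}v\sinh\frac{bv}2=\int_{\alpha+p}^{\alpha+p+b}e^{-sv}ds.
\]
Here we used $\alpha\ge\gamma$ and the fact that $\sinh(mu)/\sinh u$ is non-decreasing for $u>0$. By (A3), the L\'evy measure of $-\log(B_1\cdots B_n)$ dominates that of $-\log B$. Thus $B_1\cdots B_n$ has the law of $BQ$ with an independent $Q>0$. It remains to bound $|\E h(yB^\alpha)|$ for all $y\ge0$.

A change of variable in \eqref{eq:h} gives
\[
\E h(yB^\alpha)=\frac1{\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}e^{iyu^\alpha}J((1+i\sigma)u)\,du,\qquad J(z)=\E[B^{-\alpha}e^{-z/B}].
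\]
Put $1/B=1+s$, and write $(1+s)^{-p-b}$ as a gamma integral. For $\Re z>0$ we obtain
\[
J(z)=c_1e^{-z}\int_0^\infty s^{b-1}(1+s)^{-p-b}e^{-zs}ds=c_2e^{-z}\int_0^\infty w^{p+b-1}e^{-w}(w+z)^{-b}dw,
\]
where $c_1,c_2>0$ do not depend on $z$. Hence
\[
|\E h(yB^\alpha)|\le\frac{c_2}{\Gamma(\alpha)}\int_0^\infty\!\!\int_0^\infty\frac{u^{\alpha-1}w^{p+b-1}e^{-u-w}}{(u+w)^b}\Big(1+\frac{\sigma^2u^2}{(u+w)^2}\Big)^{-b/2}du\,dw.
\]
Without its last factor, the integrand together with the constant in front is a probability density, as the same computation with $y=\sigma=0$ shows. Under this density $u/(u+w)$ has the law $\mathrm{Beta}(\alpha,p+b)$, and $p+b=(m+1)/2$.
\end{proof}

The following comparison of $\Delta_m$ with $\ell$ is elementary. It is proved in Appendix~\ref{app:elem}.

\begin{lemma}\label{lem:num}
In the region \eqref{eq:region} the following statements hold.
\begin{enumerate}
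\item If $d\ge1/5$, then $\Delta_2\ge\ell$.
\item If $d\le1/5$, $m\ge2$ and $c=md\le0.63$, then $\Delta_m\ge\ell\min(1,c/0.47)$.
\end{enumerate}
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $(\alpha,\theta)$ be admissible and $\omega=\frac\pi2\alpha(1+\theta)$. Let $K_N$ be the smallest constant such that $|R_N(x,\alpha,\theta)|\le K_NT_N(x)$ for all $x>0$, and let $K=\sup_{N\ge1}K_N$.
\begin{enumerate}
\item If $\omega\le\pi/2$, then $|\sin N\omega|\le K_N\le\max(|\sin N\omega|,\sin\omega)$ for every $N$, and
\[
K=\sup_{n\ge1}|\sin n\omega|.
\]
\item If $\omega>\pi/2$ and $\alpha<1$, then
\[
K=K_1=\frac\pi{\Gamma(1+\alpha)}\max_{x>0}x^{1+\alpha}g(x,\alpha,\theta).
\]
With $L$ and $\ell<0.1622$ from \eqref{eq:notation}, $\max\big(1/\sin\omega,\,(1-\ell)L\big)\le K\le L$.
\item If $\pi/2<\omega<\pi$ and $\alpha\ge1$, then $K=1/\sin\omega$.
\item If $\alpha>1$, then for every admissible $\theta$ and every $N$
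\begin{equation}\label{eq:sqrt}
K_N\le\frac\alpha{\alpha-1}+\sqrt{\frac{\pi(N+1)}{2(\alpha-1)}}.
\end{equation}
If in addition $\omega=\pi$, then $K_N\sim\sqrt{\pi N/(2(\alpha-1))}$ as $N\to\infty$, and so $K=\infty$.
\end{enumerate}
For $x<0$ the same statements apply with $x$ replaced by $|x|$ and $\theta$ by $-\theta$.
\end{theorem}

\begin{proof}
\emph{Item 1.} Here $\cos\delta\le0$. By Lemma~\ref{lem:rep}, $\Psi_N(z)=\E e^{zV}$ for $\Re z\le0$, with some $V\ge0$. For $\alpha\ge1$ one takes for $V$ the product of $W_N$ and a standard exponential variable. Thus
\[
F_N(r)=\E q(rV),\qquad q(y)=e^{y\cos\delta}\sin(N\delta+y\sin\delta).
\]
Letting $r\to0$ gives $K_N\ge|\sin N\omega|$. The upper bound is immediate for $\delta=\pi/2$ and for $\delta=\pi$. For other $\delta$, the function $q$ tends to zero at infinity, and $q'(y)=e^{y\cos\delta}\sin((N+1)\delta+y\sin\delta)$. At a zero of $q'$ we therefore have $|q|\le\sin\delta$. Hence $|q|\le\max(|q(0)|,\sin\delta)$ on $[0,\infty)$. This proves the bounds for $K_N$, and the formula for $K$ follows.

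\emph{Item 2.} The bounds for $K_1$ are contained in Lemma~\ref{lem:kappa}. The supremum defining $K_1$ is attained, since $F_1(0+)=\sin\omega<K_1$ and $F_1(r)\to0$ as $r\to\infty$. We must show that $|F_N|\le K_1$ for $m=N-1\ge1$. Put $c=md$ and $H=\E h(Lr(B_1\cdots B_m)^\alpha)$. Then
\[
F_N(r)=L\Re[e^{i\pi c}H],\qquad\Re H\ge0,\qquad K_1\ge L(1-\ell).
\]

Suppose that $m\ge2$ and $d\ge1/5$. Lemmas~\ref{lem:avg} and \ref{lem:num} give $|H|\le1-\Delta_2\le1-\ell$, as required.

Suppose that $d<1/5$ and $c\ge0.47$. Let $m_0\le m$ be the least integer with $m_0d\ge0.47$. Then $m_0\ge3$. If $m_0=3$, then $m_0d<0.6$. If $m_0\ge4$, then $m_0d<\frac43\cdot0.47<0.63$. The same two lemmas give $|H|\le1-\Delta_{m_0}\le1-\ell$.

In the remaining cases either $m=1$, or $m\ge2$, $d<1/5$ and $c<0.47$. In both cases $c<1/2$, so Lemma~\ref{lem:rot} gives $F_N(r)\le L\kappa=K_1$. Since $\Re H\ge0$, we also have
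\[
-F_N(r)\le L\sin(\pi c)\,|H|.
\]
It is thus enough to show that $\sin(\pi c)|H|\le1-\ell$. For $m=1$ this follows from $|H|\le1$ and \eqref{eq:ell}. For $m\ge2$ put $s=0.47-c>0$. By Lemmas~\ref{lem:avg} and \ref{lem:num} and by \eqref{eq:ell},
\[
\frac{|H|}{1-\ell}\le\frac{1-\ell c/0.47}{1-\ell}=1+\frac{\ell s}{0.47(1-\ell)}\le e^{0.42s}.
\]
Moreover $(0.03+s)^2\ge0.12s$, and hence
\[
\sin\pi c=\cos\pi(0.03+s)\le e^{-\pi^2(0.03+s)^2/2}\le e^{-0.59s}.
\]
The product of these two bounds is less than one. This proves item 2.

\emph{Item 3.} Since $|1-ye^{i\delta}|\ge\sin\delta$ for real $y$, Lemma~\ref{lem:rep} gives $K\le1/\sin\omega$. By Stirling's formula,
\[
\frac{\E W_N^2}{(\E W_N)^2}=\frac{a_{N+2}\,a_N}{a_{N+1}^2}\to1,
\]
so $W_N/\E W_N\to1$ in probability. Put $r_N=\cos\delta/\E W_N$. By bounded convergence,
\[
\Psi_N(r_Ne^{i\delta})\to\frac1{1-e^{i\delta}\cos\delta}=\frac{ie^{-i\delta}}{\sin\delta}.
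\]
There is a sequence $N\to\infty$ along which $e^{i(N-1)\delta}\to1$. Along it $F_N(r_N)\to1/\sin\omega$.

\emph{Item 4.} For $\omega\le\pi/2$, inequality \eqref{eq:sqrt} follows from item 1. For $\omega>\pi/2$ we use Lemma~\ref{lem:fourier}. Let $n=N+1$ and $u=\sqrt{n^2+s^2}-n$, so that $s=\sqrt{u^2+2nu}\le u+\sqrt{2nu}$. Integration by parts gives
\[
\int_0^\infty e^{-(\alpha-1)u}ds\le(\alpha-1)\int_0^\infty e^{-(\alpha-1)u}\big(u+\sqrt{2nu}\big)du=\frac1{\alpha-1}+\sqrt{\frac{\pi n}{2(\alpha-1)}}.
\]
Together with \eqref{eq:decay} and \eqref{eq:fourier}, this proves \eqref{eq:sqrt}.

Now let $\delta=0$, and take $r=e^{-\mu_N}$ with $\mu_N$ from \eqref{eq:LK}. Put $s=v\sqrt N$ and $y=w/N$ in \eqref{eq:LK}. The function $yk(y)$ is bounded and tends to $\alpha-1$ as $y\to0$. Hence, for fixed $v$,
\[
r^{is}a_{N+is}/a_N\to e^{-(\alpha-1)v^2/2}.
\]
By \eqref{eq:decay}, the modulus of the left side is at most $\exp\{-(\alpha-1)v^2/(4+v)\}$. Dominated convergence in \eqref{eq:fourier} now gives $F_N(e^{-\mu_N})\sim\sqrt{\pi N/(2(\alpha-1))}$. With \eqref{eq:sqrt}, this completes the proof.
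\end{proof}

\begin{corollary}\label{cor:old}
For all admissible parameters, all $x>0$ and all $N\ge1$,
\begin{equation}\label{eq:two}
|R_N|\le|\sin N\omega|\,T_N+K_{N+1}T_{N+1}.
\end{equation}
In particular, \eqref{eq:saenko} holds for all $x>0$ whenever $N+1\ge K_{N+1}$. Inequality \eqref{eq:AO} holds for all $x>0$ and all $N\ge1$ if and only if $\alpha(1+\theta)\le1$.
\end{corollary}

\begin{proof}
We have $R_N=(-1)^{N+1}\sin(N\omega)T_N+R_{N+1}$, which gives \eqref{eq:two}. By Theorem~\ref{th:main}, $K\le1$ exactly when $\omega\le\pi/2$.
\end{proof}

\begin{remark}\label{rem:false}
Inequality \eqref{eq:saenko} can fail at finite $x$. Take $\alpha=1$, $\theta=0.9$, $N=1$ and $x=1$. Then $R_1=g=\tan(\omega/2)/(2\pi)>2$, while the right side of \eqref{eq:saenko} equals $3/\pi$. By continuity, both \eqref{eq:saenko} and \eqref{eq:AO} also fail at this $\theta$, $N$ and $x$ for $\alpha$ near $1$ on either side.
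\end{remark}

\section{Calculation of the probability density at large $x$}

Theorem~\ref{th:main} supplies an elementary constant $C_N\ge K_N$ for every admissible pair:
\[
C_N=\begin{cases}
\max(|\sin N\omega|,\sin\omega),&\omega\le\pi/2,\\[2pt]
\big(\cos\frac{2\omega-\pi}{2\alpha}\big)^{-\alpha},&\omega>\pi/2,\ \alpha\le1,\\[4pt]
\min\Big(\dfrac1{\sin\omega},\ \dfrac\alpha{\alpha-1}+\sqrt{\dfrac{\pi(N+1)}{2(\alpha-1)}}\Big),&\omega>\pi/2,\ \alpha>1.
\end{cases}
\]
Here $1/\sin\pi=\infty$, and for $\alpha=1$ the second line equals $1/\sin\omega$. In \cite{Saenko2023} the threshold coordinate is defined by an equation that must be solved numerically; a cruder explicit version is also given there. Our estimate gives it in closed form.

\begin{corollary}\label{cor:calc}
Let $(\alpha,\theta)$ be admissible, $x>0$ and $N\ge1$.
\begin{enumerate}
\item For $\varepsilon>0$ we have $|R_N(x,\alpha,\theta)|\le\varepsilon$ whenever
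\[
x\ge x_\varepsilon^N=\Big(\frac{C_N\,\Gamma(\alpha N+1)}{\pi\varepsilon\,N!}\Big)^{1/(\alpha N+1)}.
\]
\item If $\alpha>1$, $\xi=(x/\alpha)^{\alpha/(\alpha-1)}$ and $N=\lceil\xi\rceil$, then
\begin{equation}\label{eq:opt}
|R_N(x,\alpha,\theta)|\le\frac{C_N\sqrt\alpha}{\pi x}\exp\Big\{-(\alpha-1)\Big(\xi-\frac1{2\xi}\Big)\Big\}.
\end{equation}
\item The tail of the distribution satisfies
\[
\Big|\int_x^\infty g(y,\alpha,\theta)\,dy-\sum_{n=1}^{N-1}(-1)^{n+1}\sin(n\omega)\frac{xT_n(x)}{\alpha n}\Big|\le C_N\frac{xT_N(x)}{\alpha N}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 restates $|R_N|\le C_NT_N$, and item 3 follows by integrating this inequality. For item 2, recall that $\Gamma(s+1)/(\sqrt{2\pi s}\,(s/e)^s)$ decreases in $s>0$. Hence
\[
T_N(x)\le\frac{\sqrt\alpha}{\pi x}\Big(\frac N{e\xi}\Big)^{(\alpha-1)N}.
\]
It remains to note that $N\log(N/\xi)-N+\xi=\int_\xi^N\log(s/\xi)\,ds\le1/(2\xi)$.
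\end{proof}

For the Gaussian law all terms of the series vanish, and $R_N=e^{-x^2/4}/(2\sqrt\pi)$. In this case the ratio of the two sides of \eqref{eq:opt} tends to one as $x\to\infty$.

\section{Discussion}

The point $\omega=\pi/2$ separates two kinds of behaviour. Below it, the constant $K$ is approached in the limit $x\to\infty$, where the remainder is governed by the first omitted term. Above it, the remainder can exceed $T_N$ at finite $x$, and the mechanism depends on $\alpha$. For $\alpha\ge1$ and $\omega<\pi$, the constant is approached along a sequence of high orders, where $\Psi_N$ behaves like the sum of a geometric series. For $\alpha<1$ it is attained at $N=1$.

In the latter case the constant $1/\sin\omega$ would not be sufficient. For example, if $\alpha=0.9$ and $\theta=1$, then $1/\sin\omega<3.24$, while Theorem~\ref{th:main} gives $4.25<K<4.84$. The exact value is determined by a single maximum of $x^{1+\alpha}g(x,\alpha,\theta)$, and it then controls every remainder of the series.

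Our estimates concern the absolute error. When $\omega=\pi$ the series vanishes identically, so it gives no relative accuracy. We have determined $K=\sup_NK_N$ in all cases, but we do not claim an exact formula for each individual $K_N$.

\section{Conclusion}

For every non-degenerate strictly stable law we have found the best constant in the estimate $|R_N|\le KT_N$, uniformly over $N\ge1$ and $x>0$. The constant is at most one exactly when $\alpha(1+\theta)\le1$, and it is finite exactly when $\alpha(1+\theta)<2$. In the boundary case $\alpha(1+\theta)=2$ we have found the exact asymptotics of the best constant of order $N$. The resulting bounds hold at finite $x$, include the extreme values of $\theta$, and give explicit ranges in which the series computes the density with a prescribed absolute error.

\appendix
\section{Known results used in the proofs}\label{app:known}

\begin{itemize}
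\item[(A1)] For $\alpha<1$, $|\theta|\le1$ and $x>0$,
\[
g(x,\alpha,\theta)=\sum_{n\ge1}(-1)^{n+1}\sin(n\omega)T_n(x),
\]
and the series converges absolutely \cite{Pollard,Bergstrom}; see also \cite[\S2.4]{Zolotarev}.

\item[(A2)] For $0<\rho<1$ there is a positive stable variable $S$ with $\E e^{-yS}=\exp\{-y^\rho\}$, $y\ge0$. Its negative moments are $\E S^{-s}=\Gamma(1+s/\rho)/\Gamma(1+s)$ for $\Re s\ge0$ \cite{Zolotarev}.

\item[(A3)] If $B\sim\mathrm{Beta}(p,q)$, then $-\log B$ is a non-negative infinitely divisible variable with zero drift and L\'evy density
\[
\frac1{1-e^{-v}}\int_p^{p+q}e^{-sv}ds,\qquad v>0.
\]
This is Malmst\'en's formula for $\log\Gamma$ applied to the moments of $B$.

\item[(A4)] (Kwa\'snicki \cite[Corollary 1.2]{Kwasnicki}.) Let $f$ be a smooth density of an infinitely divisible law on $\mathbb R$ with L\'evy density $\nu$. Suppose that $y\nu(y)$ and $y\nu(-y)$ are completely monotone on $(0,\infty)$. Then $f^{(n)}$ changes sign exactly $n$ times, for every $n\ge0$.
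\end{itemize}

\section{Proof of Lemma~\ref{lem:num}}\label{app:elem}

For $0<q\le1$ and $z\ge0$,
\[
(1+z)^{-q}\le\frac{1+(1-q)z/2}{1+(1+q)z/2}.
\]
Indeed, equality holds at $z=0$, and the logarithm of the right side divided by the left side has derivative
\[
\frac q{1+z}-\frac q{1+z+(1-q^2)z^2/4}\ge0.
\]
In both parts of the lemma $b\le1$, so we may take $q=b/2$. With $\lambda=(b+2)\sigma^2/4$ this gives
\[
\Delta_m\ge\frac{b\sigma^2}2\,\E\frac{X^2}{1+\lambda X^2}.
\]
Two applications of the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:CS}
\Delta_m\ge\frac{b\sigma^2}2\,\frac{(\E X^2)^2}{\E X^2+\lambda\E X^4},\qquad\Delta_m\ge\frac{b\sigma^2}2\,\frac{(\E X)^2}{1+\lambda\E X^2}.
\end{equation}

\emph{Part 1.} Here $m=2$, $b=2\gamma$ and $X\sim\mathrm{Beta}(\alpha,3/2)$. The first inequality in \eqref{eq:CS} gives
\[
\frac\ell{\Delta_2}\le A(\alpha)\Big(\gamma+\frac{1+\gamma}2\,\gamma D(\alpha)\sigma^2\Big),
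\]
where
\[
A(\alpha)=\frac{(\alpha+\frac32)(\alpha+\frac52)}{1+4\alpha},\qquad D(\alpha)=\frac{(\alpha+2)(\alpha+3)}{(\alpha+\frac72)(\alpha+\frac92)}.
\]
On $[1/2,1]$ the function $A$ decreases and $D$ increases. The function $\gamma D(1-\gamma)$ increases on $(0,1/2]$, because its logarithmic derivative exceeds $1/\gamma-1/(3-\gamma)-1/(4-\gamma)>0$. Since $\gamma\le d$ and $d\ge1/5$, we obtain
\[
\gamma D(\alpha)\le dD(1-d)\le dD(4/5)<0.467d.
\]
Now \eqref{eq:elem} and $0.467\cdot2/\pi^2<0.095$ give
\[
\frac\ell{\Delta_2}\le A(1-d)\,U(d),\qquad U(d)=d+0.095\Big(\frac1d-1-2d\Big).
\]
The function $U$ is convex, with $U(1/5)=0.542$, $U(1/4)=0.4875$ and $U(1/2)=0.5$. For $1/5\le d\le1/4$ the product is at most $0.542\,A(3/4)<0.542\cdot1.829<1$. For $1/4\le d<1/2$ it is at most $A(1/2)/2=1$.

\emph{Part 2.} Put $n=m+1+2\alpha\le m+3$. Then $\E X=2\alpha/n$ and $\E X^2=4\alpha(1+\alpha)/(n(n+2))$. The second inequality in \eqref{eq:CS} gives
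\[
\frac\ell{\Delta_m}\le\frac\gamma m\Big[\frac{1+\alpha}{2\alpha(1+4\alpha)}\,n^2+\frac{(1+\alpha)^2}{2(1+4\alpha)}\,(b+2)\sigma^2\frac n{n+2}\Big].
\]
Here $\alpha\ge1-d\ge4/5$, so the two coefficients depending on $\alpha$ are at most $0.268$ and $2/5$, respectively. Multiply by $c=md$, and use $\gamma\le d$, $b\le c$ and \eqref{eq:elem}. We obtain
\[
\frac{c\,\ell}{\Delta_m}\le P(c,d):=0.268(c+3d)^2+0.1622\,(c+2)(1-2d)\frac{c+3d}{c+5d}.
\]
It remains to show that $P(c,d)\le\max(0.47,c)$.

If $m=2$, then $c=2d$ and
\[
P(2d,d)\le6.7d^2+0.232(1-d-2d^2).
\]
This convex quadratic is less than $0.44$ at $d=0$ and at $d=1/5$, and hence between them.

If $m\ge3$, then $d\le c/3$. For fixed $c$, the factors $1-2d$ and $(c+3d)/(c+5d)$ are positive, decreasing and convex on $0\le d\le c/3$. So $P$ is convex in $d$ there, and it is enough to consider the endpoints:
\begin{align*}
P(c,0)&=0.268c^2+0.1622(c+2),\\
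P(c,c/3)&=1.072c^2+0.12165(c+2)(1-2c/3).
\end{align*}
Both are convex quadratics in $c$. At $c=0$, $0.47$ and $0.63$ the first is less than $0.33$, $0.46$ and $0.54$, and the second is less than $0.25$, $0.45$ and $0.62$. Therefore both are at most $0.47$ on $[0,0.47]$ and at most $c$ on $[0.47,0.63]$. \qed

\begin{thebibliography}{99}

\bibitem{Ament} S. Ament, M. O'Neil, Accurate and efficient numerical calculation of stable densities via optimized quadrature and asymptotics, Stat. Comput. 28 (2018), 171--185. Numbering follows arXiv:1607.04247.

\bibitem{Bergstrom} H. Bergstr\"om, On some expansions of stable distribution functions, Ark. Mat. 2 (1952), 375--378.

\bibitem{Kwasnicki} M. Kwa\'snicki, A new class of bell-shaped functions, Trans. Amer. Math. Soc. 373 (2020), 2255--2280. Numbering follows arXiv:1710.11023.

\bibitem{Nolan} J. P. Nolan, Numerical calculation of stable densities and distribution functions, Comm. Statist. Stochastic Models 13 (1997), 759--774.

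\bibitem{Olver} F. W. J. Olver, Asymptotics and Special Functions, Academic Press, New York, 1974.

\bibitem{ParisVinogradov} R. B. Paris, V. Vinogradov, Asymptotic and structural properties of special cases of the Wright function arising in probability theory, arXiv:1508.00863.

\bibitem{Pollard} H. Pollard, The representation of $e^{-x^\lambda}$ as a Laplace integral, Bull. Amer. Math. Soc. 52 (1946), 908--910.

\bibitem{Saenko2023} V. V. Saenko, The calculation of the probability density of a strictly stable law at large $X$, arXiv:2303.03016.

\bibitem{SaenkoDF} V. V. Saenko, The calculation of the distribution function of a strictly stable law at large $X$, arXiv:2303.12488.

\bibitem{Saenko2025} V. V. Saenko, Estimation of the remainder term in the expansion of the stable law for extreme values of the asymmetry parameter, Izv. Vyssh. Uchebn. Zaved. Mat. (2025), no. 11, 48--69.

\bibitem{Simon} T. Simon, Comparing Fr\'echet and positive stable laws, Electron. J. Probab. 19 (2014); arXiv:1310.1888.

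\bibitem{Zolotarev} V. M. Zolotarev, One-dimensional Stable Distributions, Amer. Math. Soc., Providence, RI, 1986.

\end{thebibliography}
\end{document}
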